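\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\ch}{\mathrm{ch}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{\bf Causal Inference with the Napkin Graph beyond Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Napkin graph, a causal effect is a ratio of two g-formulas for an intervention on a trapdoor variable $Z$. Guo, Liu, Benkeser and Nabi characterized its influence functions under the mean-scale part of the graph's Verma constraint, and later work treats the full constraint. Both theories require overlap between $Z$ and its parent $W$. We determine the tangent space, all influence functions and the efficiency bound under the full constraint with no overlap condition and no bounds on densities. We assume only that, after intervening on $Z$, the maximal correlation between $W$ and the treatment--outcome pair stays below one. In this generality the constraint can improve the rate of convergence, because overlap is needed only conditionally on the outcome. We give an estimator that exploits this by chaining local ratios of g-formulas and, for known designs, corrected versions whose variances approach the bound. In Gaussian Napkin models, let $\varrho$ be the largest canonical correlation of $W$ and $Z$, and $\varrho_Y$ its value given the potential outcome. The mean-scale bound is finite if and only if $\varrho^2<1/2$, whereas the full bound is finite if and only if $\varrho_Y^2<1/2$. The local minimax exponent rises from $\min(1/2,1-\varrho^2)$ to $\min(1/2,1-\varrho_Y^2)$.
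\end{abstract}

\section{Introduction}\label{sec:intro}

Hidden-variable graphs can identify causal effects for which covariate adjustment fails. They can also restrict the observed distribution through Verma constraints, which are independences that hold after an intervention \citep{richardson2023}. The Napkin graph \citep{pearl2018} does both. It consists of the path $W\to Z\to X\to Y$ and two unmeasured confounders, $W\leftarrow U_1\to X$ and $W\leftarrow U_2\to Y$. After an intervention that sets the trapdoor variable $Z$ \citep{helske2021} to any level, the law of $Y$ given $X=x$ is the law of the potential outcome $Y^x$. The Verma constraint says that the level does not matter.

\citet[Theorem~7]{guo2025} impose this invariance on the mean. They show that the influence functions of $\E(Y^{x_0})$ are then weighted averages of those for fixed levels of $Z$, and they leave global efficiency for continuous $Z$ open. \citet[Theorem~1]{nabi2026} treat a single Verma constraint in full. They describe the orthocomplement of the tangent space as a closed span, and obtain the efficient influence function by projecting a nonparametric one. Related results cover no-direct-effect models \citep{liu2021} and ordinary Markov models \citep{phung2026}.

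Both treatments of the Napkin graph assume that the density $f(z\mid w)$ is positive on a reference set of levels, and both rely on moments of the weights $1/f$. These conditions are restrictive. In the Gaussian models of Section~\ref{sec:gauss}, every influence function of \citet{guo2025} has infinite variance once the squared correlation of $W$ and $Z$ reaches $1/2$, so none of them can be projected. For back-door functionals, such weak overlap rules out regular root-$n$ estimation \citep{khan2010}. One then accepts slower rates \citep{dorn2025} or extrapolates under smoothness assumptions \citep{mou2023}. We show that the Napkin graph can behave differently.

We make three contributions. \emph{First}, Theorem~\ref{thm:main} gives the tangent space, its orthocomplement and all influence functions under the full constraint, for an arbitrary $f$. The orthocomplement and the influence functions are described explicitly, with no closure operation, and the result decides when the efficiency bound is finite. Corollary~\ref{cor:mean} does the same for the mean-scale model. \emph{Second}, Theorem~\ref{thm:chain} gives an estimator that needs overlap only conditionally on the outcome, and Theorem~\ref{thm:eff} shows how to approach the bound from it. \emph{Third}, Theorem~\ref{thm:gauss} finds the exact root-$n$ thresholds and minimax exponents in Gaussian models. In one example the exponent is $1/10$ under the mean-scale constraint, while the full constraint permits root-$n$ estimation.

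Several ingredients have precedents. Our influence functions have the augmented inverse-weighted form of \citet{robins1994}. Closed sums of marginal subspaces enter efficiency theory in \citet{bickel1991}. We work with such sums in $L^1$, using the level-set argument familiar from Cheeger inequalities \citep{lawler1988}. Linking overlapping samples through ratios is the idea behind umbrella sampling \citep{torrie1977} and the biased sampling estimator of \citet{vardi1985}. That exclusion restrictions can weaken the positivity needed for \emph{identification} is also known \citep{neugebauer2017,hwang2024}.

Section~\ref{sec:id} introduces the model and a chain formula for the effect. Section~\ref{sec:est} studies the resulting estimator, Section~\ref{sec:eff} develops the efficiency theory, and Section~\ref{sec:gauss} treats Gaussian models. Section~\ref{sec:disc} discusses limitations. The proofs are in the Supplementary Materials.

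\section{Target parameter and identification}\label{sec:id}

Let $O=(W,Z,X,Y)$ and $V=(X,Y)$. The treatment $X$ takes finitely many values, $Y$ is real, and $W$ and $Z$ take values in standard Borel spaces. A law is described by $Q=(P_W,f,k)$. Here $f(z\mid w)$ is a conditional density with respect to a $\sigma$-finite measure $\nu$, and $k(dv\mid z,w)$ is the law of $V$ given $W=w$ when $Z$ is set to $z$. We call $f$ the design. The post-intervention measure $q$ and the observed law $P$ are
\[
q(dz,dw,dv)=\nu(dz)\,P_W(dw)\,k(dv\mid z,w),\qquad dP=f\,dq .
\]
Conditional expectations under $q$ always condition on $z$ and are written $\E_q$. Conditional moments given $(z,w)$ are taken under $k$. We write $\|\cdot\|$ for the $L^2(P)$ norm, $\|\cdot\|_1$ for the $L^1(q)$ norm, and $Gu=\int u\,dG$. We use the conventions $0/0=0\cdot\infty=0$ and $a/0=\infty$ for $a>0$. The constant $C$ may change from line to line.

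The \emph{full Verma model} $\M$ consists of all $Q$ such that, for almost every $z$,
\begin{equation}\label{eq:verma}
\int k(x,dy\mid z,w)\,P_W(dw)=\kappa(x\mid z)\,G_x(dy),
\end{equation}
where the $G_x$ are probability measures and no $\kappa(x\mid\cdot)$ vanishes almost everywhere. The Napkin graph implies \eqref{eq:verma}, with $G_x$ the law of $Y^x$. Our target is
\[
\psi=\sum_xG_x\ell_x,\qquad \ell_x\in L^1(G_x),
\]
which covers counterfactual means, distribution functions and the average treatment effect.

When only one arm $x_0$ is involved, we write $G$, $\ell$ and $\kappa(z)$, and put $I=\I(X=x_0)$. For $\ell(y)=y$, the \emph{mean-scale model} $\M_0$ of \citet{guo2025} requires only that $\E_q\{I(Y-\psi)\mid z\}=0$ for almost every $z$.

The usual identification formula averages over $z$ with one weight. Under \eqref{eq:verma}, different outcome values can use different weights. A \emph{chain} for arm $x_0$ consists of:
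\begin{itemize}
\item a partition of the real line into bins $B_j$ with $g_j=G(B_j)>0$, indexed by a finite or infinite interval of integers that contains $0$;
\item probability densities $c_j(z)$ with $\bar\kappa_j=\int c_j\kappa\,d\nu>0$.
\end{itemize}
Let $j'=j-\sgn(j)$ be the neighbor of $j$ toward zero, so that $0'=0$. Write $i\preceq j$ if $i$ lies between $0$ and $j$, endpoints included. Define the g-formulas
\[
\Gamma_j(u)=\int c_j(z)\,\E_q\{I\,u(Y)\mid z\}\,\nu(dz).
\]

\begin{lemma}\label{lem:id}
For every $Q\in\M$ and every chain,
\begin{equation}\label{eq:id}
G\ell=\frac{\sum_j\omega_j\mu_j}{\sum_j\omega_j},\qquad
\omega_j=\prod_{i\preceq j}\frac{\Gamma_i(\I_{B_i})}{\Gamma_i(\I_{B_{i'}})},\qquad
\mu_j=\frac{\Gamma_j(\ell\,\I_{B_j})}{\Gamma_j(\I_{B_j})} .
\end{equation}
If $f>0$ holds $q$-almost everywhere on $\{c_jIu\ne0\}$, then $\Gamma_j(u)=\E\{c_j(Z)Iu(Y)/f(Z\mid W)\}$.
\end{lemma}

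The proof is in Appendix~\ref{app:id}. With one bin, \eqref{eq:id} is the usual ratio. With several bins, the levels in the support of $c_j$ need to be well represented only at the values of $W$ that accompany outcomes in $B_j\cup B_{j'}$.

\section{Estimation and inference}\label{sec:est}

\subsection{The chain estimator}

Let $P_n$ denote the average over $n$ independent observations, and let $\hat f$ and $\hat k$ be estimates from an independent sample. We estimate $\Gamma_j(u)$ by $\hat\Gamma_j(u)=P_n\hat D_j(u)$, where
\[
\hat D_j(u)=\frac{c_j(Z)}{\hat f(Z\mid W)}\{Iu(Y)-\hat m_u(Z,W)\}+\int c_j(z)\,\hat m_u(z,W)\,\nu(dz).
\]
The \emph{weighted} version takes $\hat m_u=0$. The \emph{augmented} version takes $\hat m_u=\int Iu\,d\hat k$, and $D_j(u)$ denotes its value at the true $f$ and $k$.

The chain estimator $\hat G\ell$ substitutes $\hat\Gamma_j$ into \eqref{eq:id} and restricts both sums to a finite interval $J_n\ni0$. If a denominator vanishes, let $\hat G$ be any fixed probability measure. In the weighted version, $\hat G$ is always a probability measure.

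\subsection{Asymptotic linearity}

Fix $s\in(1,2]$. Link $j$ of the chain involves the three functions
\[
u_{j1}=\frac{\I_{B_j}}{\bar\kappa_jg_j},\qquad
u_{j2}=\frac{\I_{B_{j'}}}{\bar\kappa_jg_{j'}},\qquad
u_{j3}=(\ell-\mu_j)\,u_{j1}.
\]
Put $h_{ja}=c_j(z)\,I\,u_{ja}(y)$. We measure the noise in link $j$, and the mass that depends on that link, by
\[
\sigma_j=\sum_{a=1}^3\Big(\int|h_{ja}|^sf^{1-s}\,dq\Big)^{1/s},\qquad
T_j=\sum_{i\succeq j}g_i(1+|\mu_i-G\ell|).
\]
Since $h_{ja}$ does not involve $w$, the design enters $\sigma_j$ only through the \emph{conditional overlap function}
\[
\Lambda_s(z,x,y)=\E_q\{f(z\mid W)^{1-s}\mid z,x,y\}.
\]
Finally, define
\begin{equation}\label{eq:hch}
h^{\ch}[\ell]=\sum_j\{g_jh_{j3}+\tau_j(h_{j1}-h_{j2})\},\qquad
\tau_j=\sum_{i\succeq j}g_i(\mu_i-G\ell).
\end{equation}

\begin{theorem}\label{thm:chain}
Let $Q\in\M$, suppose that $\sum_jT_j\sigma_j<\infty$, and put $a_n=n^{1/s-1}$. There are finite intervals $J_n\ni0$ with
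\begin{equation}\label{eq:Jn}
a_n\sum_{j\in J_n}\sigma_j\to0,\qquad
t_n:=\sum_{j\notin J_n}g_j(1+|\mu_j-G\ell|)=o(a_n).
\end{equation}
For any such intervals, the following hold.
\begin{enumerate}
\item[(a)] The weighted estimator with $\hat f=f$ satisfies $\hat G\ell-G\ell=O_P(a_n)$. If $s=2$, then
$\hat G\ell-G\ell=P_n(h^{\ch}[\ell]/f)+o_P(n^{-1/2})$.
\item[(b)] Let $s=2$ and $\Delta_{ja}=\hat D_j(u_{ja})-D_j(u_{ja})$. Suppose that the augmented estimator satisfies
\[
\max_{j\in J_n,\,a}\sigma_j^{-1}\big(\|\Delta_{ja}\|+\sqrt n\,|P\Delta_{ja}|\big)=o_P(1).
\]
Then $\hat G\ell-G\ell=P_n\Phi_{h^{\ch}[\ell]}+o_P(n^{-1/2})$, with $\Phi_h$ as in \eqref{eq:Phi} below.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:chain}. When $\hat f>0$, the term $P\Delta_{ja}$ is the usual doubly robust remainder $\iint c_j(f/\hat f-1)(m_u-\hat m_u)\,d\nu\,dP_W$, where $u=u_{ja}$ and $m_u=\int Iu\,dk$. The hypotheses with $s=2$ can hold even if $\int f(z\mid w)^{-1}P_W(dw)=\infty$ for every $z$.

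\section{Inference in the semiparametric model without overlap}\label{sec:eff}

\subsection{Submodels and a nondegeneracy condition}

A \emph{regular submodel} is a path $Q_t$ in the model whose three components have densities
\[
1+tS_W+O(t^2),\qquad 1+tS_Z+O(t^2),\qquad 1+tS_V+O(t^2)
\]
relative to $P_W$, $f$ and $k$. The functions $S_W,S_Z,S_V$ are bounded and the remainders are uniform. The score of the submodel is $S=S_W+S_Z+S_V$, and the tangent space $\mathcal T$ is the closed span of the scores in $L^2_0(P)$. An influence function is an element $\phi\in L_0^2(P)$ such that $\E(\phi S)=\dot\psi$ for every regular submodel, where $\dot\psi$ is the derivative of $\psi(Q_t)$ at zero.

Our only assumption does not involve $f$.
\begin{enumerate}
\item[(A)] There is $\zeta>0$ such that, for almost every $z$ and all bounded $u$,
\[
\int\Var\{u(V)\mid z,w\}\,P_W(dw)\ \ge\ \zeta\,\Var_q\{u(V)\mid z\}.
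\]
\end{enumerate}
Equivalently, the squared maximal correlation of $W$ and $V$ under $q(\cdot\mid z)$ is at most $1-\zeta$. The densities may vanish or be unbounded.

\subsection{The set of influence functions}

For $h(z,x,y)\in L^1(q)$, let $\bar h(z,w)=\E(h\mid z,w)$ and define
\begin{equation}\label{eq:Phi}
\Phi_h=\frac{h(Z,X,Y)-\bar h(Z,W)}{f(Z\mid W)}+\int\bar h(z,W)\,\nu(dz).
\end{equation}
Also define
\begin{gather*}
\En(h)=\iint\frac{\Var(h\mid z,w)}{f(z\mid w)}\,d\nu\,dP_W,\qquad
\Vv(h)=\En(h)+\int\Big(\int\bar h\,d\nu\Big)^2dP_W,\\
Kh(x,y)=\int h(z,x,y)\,\kappa(x\mid z)\,\nu(dz),\qquad
\ell^\circ(x,y)=\ell_x(y)-G_x\ell_x .
\end{gather*}
Let $\mathcal H$ be the set of $h(z,x,y)\in L^1(q)$ with $\E_q(h\mid z,x)=0$ and $\Vv(h)<\infty$. For $h\in\mathcal H$ we have $\|\Phi_h\|^2=\Vv(h)$.

\begin{theorem}\label{thm:main}
Let $Q\in\M$ satisfy (A), with an arbitrary design $f$.
\begin{enumerate}
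\item[(a)] The scores form a linear space. They are the sums of bounded functions $S_W(w)$, $S_Z(z,w)$ and $S_V(z,w,v)$ such that $\E S_W=\E(S_Z\mid w)=\E(S_V\mid z,w)=0$ and
\[
\E_q(S_W+S_V\mid z,x,y)=\alpha(z,x)+\gamma(x,y)\quad\text{for some bounded }\alpha,\gamma .
\]
\item[(b)] The orthocomplement of the tangent space and the set of influence functions of $\psi$ are
\[
\mathcal T^\perp=\{\Phi_h:h\in\mathcal H,\ Kh=0\},\qquad
\mathcal I(\psi)=\{\Phi_h:h\in\mathcal H,\ Kh=\ell^\circ\}.
\]
The function $h$ is determined by $\Phi_h$.
\item[(c)] The efficiency bound is $\Vv^*=\inf\{\Vv(h):h\in\mathcal H,\ Kh=\ell^\circ\}$, where $\inf\emptyset=\infty$. If it is finite, there is a unique minimizer $h^*$, and $\Phi_{h^*}$ is the efficient influence function.
\item[(d)] The bound is finite if every arm with $\ell_x\neq0$ has a chain with $\sum_jT_j\sigma_j<\infty$ for $s=2$.
\end{enumerate}
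\end{theorem}

The proof is in Appendix~\ref{app:main}. Because the scores form a linear space, the convolution theorem applies with the bound $\Vv^*$ \citep[Chapter~25]{vdv1998}. The proof also shows that knowing $f$ leaves the bound unchanged.

Without overlap, the spaces $L^2(P)$ and $L^2(q)$ are not comparable, so projections cannot be transferred from one to the other. However, $f\phi$ belongs to $L^1(q)$ for every $\phi\in L^2(P)$, whatever the design. The proof therefore uses the duality between $L^1(q)$ and bounded scores.

For comparison, we record the result for the mean-scale model. Let
\[
R=I(Y-\psi),\qquad m(z,w)=\E(R\mid z,w),\qquad
v(z)=\int\frac{\Var(R\mid z,w)}{f(z\mid w)}\,P_W(dw).
\]

\begin{corollary}\label{cor:mean}
Let $Q\in\M$ satisfy (A), let $\psi=\E(Y^{x_0})$, and suppose that $0<\Var(Y^{x_0})<\infty$. In the model $\M_0$, the orthocomplement and the influence functions consist of the $\Phi_h$ with $h=c(z)R\in\mathcal H$ and, respectively, $\int c\kappa\,d\nu=0$ and $\int c\kappa\,d\nu=1$.

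The bound $\Vv_0^*$ in $\M_0$ is finite if and only if $\mathcal Z^*=\{z:\kappa(z)>0,\ v(z)<\infty\}$ has positive measure. In that case the efficient weight $c$ can be taken to vanish off $\mathcal Z^*$, and almost everywhere on $\mathcal Z^*$ it satisfies
\begin{equation}\label{eq:fredholm}
v(z)c(z)+\int m(z,w)\Big\{\int c(z')\,m(z',w)\,\nu(dz')\Big\}P_W(dw)=\Vv_0^*\,\kappa(z).
\end{equation}
\end{corollary}

The proof is in Appendix~\ref{app:mean}. Setting $\tilde p=c\kappa$ recovers the class of \citet{guo2025}, and \eqref{eq:fredholm} is the equation for its globally optimal weight. In that class, each level of $Z$ must carry the whole residual $Y-\psi$. In Theorem~\ref{thm:main} the levels can divide the residual among themselves.

\subsection{Approaching the efficiency bound}

We now correct the chain estimator so that its variance approaches $\Vv^*$. We use the following conditions.
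\begin{enumerate}
\item[(B1)] The law comes from the Napkin graph with $P(X=x\mid Z=z,U_1)\ge\eta>0$ for all $x$ and $z$. For every $x$, the maximal correlation of $W$ and $Y^x$ is less than one.
\item[(B2)] Every arm $x$ has a chain that satisfies the hypothesis of Theorem~\ref{thm:chain} for $\ell_x$ with $s=2$. In this chain, $\int c_j(z)^2\Lambda_2(z,x,y)\,\nu(dz)\le C$ for $y\in B_j\cup B_{j'}$. For some $\theta<1$, $g_i\le C\theta^{|i-j|}g_j$ whenever $i\succeq j$.
\item[(B3)] Let $b_x$ be the indicator of the bin $B_0$ in arm $x$. Then $L(z)=\sum_x\int b_x(y)\Lambda_2(z,x,y)\,G_x(dy)$ is finite for almost every $z$.
\end{enumerate}
Condition (B1) implies (A), as shown in Appendix~\ref{app:eff}. An \emph{index} is a bounded function $h(z,x,y)$ with $\En(h)<\infty$ that vanishes for $z$ outside a set of finite measure on which $L$ is bounded. It plays the role of the weight $\tilde p$ in \citet{guo2025}.

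Suppose that $f$ is known, and fix an index $h$. On one half of the sample, compute the weighted chain estimators $\hat G_x$, using intervals that satisfy \eqref{eq:Jn}. Set
\begin{equation}\label{eq:center}
\hat h(z,x,y)=h(z,x,y)-b_x(y)\,\frac{\hat G_xh(z,x,\cdot)}{\hat G_xb_x}.
\end{equation}
Let $\hat\Phi_h$ be \eqref{eq:Phi} with $\bar h$ computed under $\hat k$. Add to $\sum_x\hat G_x\ell_x$ the average of $\hat\Phi_{\hat h}$ over the other half. Exchange the two halves, and let $\hat\psi_h$ be the mean of the two results.

\begin{theorem}\label{thm:eff}
Assume (B1)--(B3). Suppose that $\hat k$ is independent of the sample, that $\hat k\le Ck$ as measures, and that $\int|d\hat k/dk-1|\,dP=o_P(1)$. For every index $h$, the estimator $\hat\psi_h$ is asymptotically linear, and it is regular in the model with known $f$. Its influence function $\phi_h$ satisfies
\[
\inf_h\|\phi_h-\Phi_{h^*}\|=0 .
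\]
In particular, $\Vv^*$ is the infimum of the asymptotic variances of these estimators.
\end{theorem}

The proof is in Appendix~\ref{app:eff}. No rate of convergence is required of $\hat k$, and $\kappa$ is not estimated.

\section{Gaussian Napkin models}\label{sec:gauss}

Consider a law $Q$ from the Napkin graph with the following properties:
\begin{itemize}
\item each pair $(W,Y^x)$ is a nondegenerate Gaussian vector, and $\E W=0$;
\item given $W$, the vector $Z$ is normal with mean $\Theta W$ and identity covariance;
\item $P(X=x\mid Z=z,U_1)\ge\eta>0$, and the treatment mechanism is otherwise arbitrary.
\end{itemize}
We take $\nu$ to be Lebesgue measure and $\psi=\E(Y^{x_0})$. Put
\[
\Sigma=\Var(W),\quad\Sigma_Y=\Var(W\mid Y^{x_0}),\quad
\lambda=\lambda_{\max}(\Theta\Sigma\Theta^\top),\quad
\lambda_Y=\lambda_{\max}(\Theta\Sigma_Y\Theta^\top).
\]
The largest squared canonical correlation of $W$ and $Z$ is $\varrho^2=\lambda/(1+\lambda)$. Given $Y^{x_0}$, it is $\varrho_Y^2=\lambda_Y/(1+\lambda_Y)\le\varrho^2$.

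Let $\mathcal N$ be the set of laws $(P_W,f,k')$ with $1/2\le dk'/dk\le2$. The \emph{minimax exponent} of a class of laws is the supremum of those $r$ for which some estimator has $P(|\hat\psi-\psi|>n^{-r})\to0$ uniformly over the class.

In these models the chain can be chosen from the data. Take $B_j=[j,j+1)$ and use an auxiliary sample of size $n$, obtained by sample splitting. Fit $\hat f$ by Gaussian linear regression. Let $J_n$ be the longest interval containing $0$ in which every bin holds at least $n^{1/4}$ auxiliary observations with $X=x_0$. Let $c_j$ be uniform on the unit ball centered at the mean of $Z$ over those observations in bin $j$. We call the resulting weighted estimator the \emph{adaptive chain estimator}.

\begin{theorem}\label{thm:gauss}
In a Gaussian Napkin model, the following hold.
\begin{enumerate}
\item[(a)] $\Vv_0^*<\infty$ if and only if $\varrho^2<1/2$, and $\Vv^*<\infty$ if and only if $\varrho_Y^2<1/2$.
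\item[(b)] The minimax exponent is $\min(1/2,\,1-\varrho^2)$ on $\mathcal N\cap\M_0$ and $\min(1/2,\,1-\varrho_Y^2)$ on $\mathcal N\cap\M$.
\item[(c)] The adaptive chain estimator attains the latter exponent. If $\varrho_Y^2<1/2$, its error is $O_P(n^{-1/2})$ uniformly on $\mathcal N\cap\M$.
\item[(d)] If $\varrho_Y^2<1/2$ in every arm, then (B1)--(B3) hold.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. For an example, let $U_1,U_2,\varepsilon_Z,\varepsilon_Y$ be independent standard normal variables, and let
\[
W=\sqrt{0.05}\,U_1+\sqrt{0.95}\,U_2,\qquad Z=3W+\varepsilon_Z,\qquad Y=X+U_2+\varepsilon_Y/\sqrt{18}.
\]
Then $\lambda=9$ and $\lambda_Y=0.9$. Under the mean-scale constraint, no estimator improves on the exponent $1/10$. Under the full constraint, the adaptive chain estimator converges at the rate $n^{-1/2}$. The gain requires no causal assumption beyond the graph.

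\section{Discussion}\label{sec:disc}

The identification of $\E(Y^{x_0})$ uses only the mean-scale Verma constraint. Our results show that the rest of the constraint can decide whether root-$n$ estimation is possible. It allows each part of the outcome distribution to be learned at the levels of $Z$ where that part is well observed.

The results have several limits. Like \citet{guo2025} and \citet{nabi2026}, we ignore the inequality constraints of the graph, and our lower bounds refer to the Verma-constrained models. Our submodels have bounded scores, so they preserve the support of $k$. Where $f$ vanishes, that support cannot be checked from the data. Theorem~\ref{thm:eff} assumes a known design and an estimate $\hat k$ whose tails are no heavier than those of $k$. It approaches the bound through a family of estimators, and we have not constructed a single efficient estimator under (A) alone. Finally, the unit bins of Section~\ref{sec:gauss} suffice for rates, but they can give very large constants. Choosing bins and weights well in finite samples remains to be studied.

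\newpage
\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

\section{Proofs}

\subsection{Lemma~\ref{lem:id}: Identification}\label{app:id}

By \eqref{eq:verma}, $\Gamma_j(u)=\bar\kappa_j\,Gu$. The product in \eqref{eq:id} therefore telescopes to $\omega_j=g_j/g_0$, and $\mu_j=G(\ell\,\I_{B_j})/g_j$. This proves \eqref{eq:id}. The last claim follows from $dP=f\,dq$. \qed

\subsection{Theorem~\ref{thm:chain}: Asymptotic linearity}\label{app:chain}

\paragraph{The intervals.}
For $\varepsilon>0$, let $J_n=\{0\}\cup\{j:T_j>\varepsilon a_n\}$. On each side of zero the $T_j$ are the tails of a convergent series. Hence $J_n$ is a finite interval and $t_n\le2\varepsilon a_n$. By dominated convergence,
\[
a_n\sum_{J_n}\sigma_j\le a_n\sigma_0+\sum_j\sigma_j\min(a_n,T_j/\varepsilon)\to0 .
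\]
Letting $\varepsilon$ tend to zero slowly enough gives \eqref{eq:Jn}.

\paragraph{A deterministic expansion.}
Put $e_{ja}=\hat\Gamma_j(u_{ja})-\Gamma_j(u_{ja})$ and
\[
e_j=\sum_a|e_{ja}|,\qquad e=\sum_{J_n}e_j,\qquad\bar e=\sum_{J_n}T_je_j,\qquad
A_n=\sum_{J_n}\{g_je_{j3}+\tau_j(e_{j1}-e_{j2})\}.
\]
Then $|A_n|\le\bar e$. The values of $\Gamma_j(u_{ja})$ for $a=1,2,3$ are $1,1,0$. By linearity of $\hat\Gamma_j$,
\[
\hat\mu_j=\mu_j+\frac{e_{j3}}{1+e_{j1}},\qquad
g_0\hat\omega_j=g_j(1+d_j),\qquad
1+d_j=\prod_{i\preceq j}\frac{1+e_{i1}}{1+e_{i2}} .
\]
Suppose that $e+t_n$ is below a small universal constant. Taking logarithms gives
\[
d_j=\sum_{i\preceq j}(e_{i1}-e_{i2})+O\Big(e\sum_{i\preceq j}e_i\Big).
\]
Exchanging sums shows that $\sum_{J_n}g_j(1+|\mu_j-G\ell|)\sum_{i\preceq j}e_i\le\bar e$. Also, $|\sum_{J_n}g_j(\mu_j-G\ell)|\le t_n$, and restricting the sum that defines $\tau_j$ to $J_n$ changes it by at most $t_n$. Consequently,
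\[
\sum_{J_n}g_j(1+d_j)(\hat\mu_j-G\ell)=A_n+O(e\bar e+t_n),\qquad
\sum_{J_n}g_j(1+d_j)=1+O(e+t_n).
\]
Dividing, we obtain, with universal constants,
\begin{equation}\label{eq:expand}
\hat G\ell-G\ell=A_n+O\{(e+t_n)\bar e+t_n\}.
\end{equation}

\paragraph{Part (a).}
Since $\sigma_j<\infty$, each $h_{ja}$ vanishes $q$-almost everywhere on $\{f=0\}$. Thus $e_{ja}=(P_n-P)(h_{ja}/f)$, and $\sigma_j$ is the sum of the $L^s(P)$ norms of the $h_{ja}/f$. For independent centered variables and $1\le s\le2$, the inequality of \citet{vbe1965} states that $\E|\sum_i\xi_i|^s\le2\sum_i\E|\xi_i|^s$. It gives
\begin{equation}\label{eq:ej}
\E e_j\le4a_n\sigma_j .
\end{equation}
Hence $e=o_P(1)$ and $\bar e=O_P(a_n)$. By \eqref{eq:expand}, $\hat G\ell-G\ell=A_n+o_P(a_n)=O_P(a_n)$.

Let $s=2$, and let $h^{(n)}$ be the sum \eqref{eq:hch} restricted to $J_n$. Then $A_n=P_n(h^{(n)}/f)$, and $h^{(n)}/f$ has mean zero. Each $j$ eventually belongs to $J_n$, because $t_n\to0$. Since $\sum T_j\sigma_j<\infty$, it follows that $h^{(n)}/f\to h^{\ch}[\ell]/f$ in $L^2(P)$. Chebyshev's inequality completes the proof of (a).

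\paragraph{Part (b).}
If $\int h^2f^{-1}dq<\infty$, then $h\in L^1(q)$ and
\begin{equation}\label{eq:proj}
\Phi_h=h/f-\E(h/f\mid Z,W)+\E(h/f\mid W),\qquad \Vv(h)=\|\Phi_h\|^2\le\|h/f\|^2 .
\end{equation}
The inequality holds because the first expression is an orthogonal projection of $h/f$. We have $D_j(u_{ja})=\Phi_{h_{ja}}$, so
\[
e_{ja}=(P_n-P)\Phi_{h_{ja}}+P_n\Delta_{ja}.
\]
Given the nuisance estimates, $\E|P_n\Delta_{ja}|\le\sigma_j\,o_P(n^{-1/2})$, uniformly over $j\in J_n$. Therefore $e=o_P(1)$, $\bar e=O_P(n^{-1/2})$ and $A_n=P_n\Phi_{h^{(n)}}+o_P(n^{-1/2})$. The conclusion follows from \eqref{eq:expand} and \eqref{eq:proj} as before. \qed

\subsection{Theorem~\ref{thm:main}: Tangent space and influence functions}\label{app:main}

We first show that a bounded perturbation of the post-intervention law of $V$ can be produced without changing the law of $W$.

\begin{lemma}\label{lem:lift}
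Assume (A). Let $\mathcal L$ be the set of sums $h(z,v)+g(z,w)$ with $h,g\in L^1(q)$ and $\E_q(h\mid z)=0$.
\begin{enumerate}
\item[(i)] Every such sum satisfies $\|h\|_1\le(2/\zeta)\|h+g\|_1$.
\item[(ii)] If $\beta(z,v)$ is bounded and $\E_q(\beta\mid z)=0$, there is a bounded function $\beta^\uparrow(z,w,v)$ with $\E(\beta^\uparrow\mid z,w)=0$ and $\E_q(\beta^\uparrow\mid z,v)=\beta$.
\item[(iii)] Let $F\in L^1(q)$. If $\int FS\,dq=0$ for every bounded $S$ with $\E(S\mid z,w)=\E_q(S\mid z,v)=0$, then $F\in\mathcal L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $z$ and work under $q(\cdot\mid z)$. Let $V'$ be an independent copy of $V$. The indicator $\I(-g>t)$ is a function of $W$, so (A) gives
\begin{align*}
\E|h+g|&=\int\E\{\I(h>t)-\I(-g>t)\}^2\,dt
\ \ge\ \int\E\Var\{\I(h>t)\mid W\}\,dt\\
&\ge\zeta\int\Var\{\I(h>t)\}\,dt
=\frac\zeta2\,\E|h(z,V)-h(z,V')|\ \ge\ \frac\zeta2\,\E|h| .
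\end{align*}
Integrating over $z$ proves (i). It follows that the decomposition $h+g$ is unique and that $\mathcal L$ is closed in $L^1(q)$.

By (i), the functional $h+g\mapsto\int\beta h\,dq$ is bounded on $\mathcal L$. Extend it to $L^1(q)$ by the Hahn--Banach theorem. Since $q$ is $\sigma$-finite, the extension is integration against a bounded function $\beta^\uparrow$. Testing against functions $g$ gives the first identity in (ii). Testing against functions $h$ then gives the second.

The functions $S$ in (iii) form the annihilator of $\mathcal L$. As $\mathcal L$ is closed, (iii) also follows from the Hahn--Banach theorem.
\end{proof}

\paragraph{Part (a).}
Consider a regular submodel. Its three score components are centered as stated, because the three components of $Q_t$ integrate to one. The post-intervention law of $V$ has relative density $1+t\beta+O(t^2)$, where
\[
\beta=\E_q(S_W+S_V\mid z,v).
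\]
Let $\alpha=\E_q(\beta\mid z,x)$. The post-intervention law of $Y$ given $(z,x)$ has relative density $1+t(\beta-\alpha)+O(t^2)$. By \eqref{eq:verma}, this density does not depend on $z$. Hence $\beta-\alpha$ is a bounded function $\gamma(x,y)$ with $G_x\gamma=0$, and
\begin{equation}\label{eq:dot}
\dot\psi=\sum_xG_x(\ell^\circ\gamma).
\end{equation}

Conversely, take functions as in (a). Moving a function of $x$ from $\gamma$ to $\alpha$, we may assume that $G_x\gamma=0$. Then $\E_q(\alpha\mid z)=\E_q(\alpha\gamma\mid z)=0$. Define
\[
dP_{W,t}=(1+tS_W)\,dP_W,\qquad f_t=(1+tS_Z)f,\qquad
\frac{dk_t}{dk}=\frac{1+t(S_W+S_V)+t^2(\alpha\gamma)^\uparrow}{1+tS_W}.
\]
For small $|t|$ these are probability laws and kernels with the required scores. The post-intervention law of $V$ has relative density exactly $(1+t\alpha)(1+t\gamma)$. Thus \eqref{eq:verma} holds along the path.

\paragraph{Part (b), sufficiency.}
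Let $h\in\mathcal H$. Finiteness of $\En(h)$ forces $h=\bar h$ $q$-almost everywhere on $\{f=0\}$. The two terms of \eqref{eq:Phi} therefore have inner products $\int hS_V\,dq$ and $\int hS_W\,dq$ with a score $S$. Hence
\begin{equation}\label{eq:pair}
\E(\Phi_hS)=\int h\beta\,dq .
\end{equation}
This identity does not use the constraint. In $\M$ we have $\beta=\alpha+\gamma$. Since $\E_q(h\mid z,x)=0$, the right side of \eqref{eq:pair} equals $\sum_xG_x(\gamma\,Kh)$. By \eqref{eq:dot}, $\Phi_h$ lies in $\mathcal T^\perp$ if $Kh=0$, and it is an influence function if $Kh=\ell^\circ$.

\paragraph{Part (b), necessity.}
Let $\iota\in\{0,1\}$, and suppose that $\phi\in L_0^2(P)$ satisfies $\E(\phi S)=\iota\dot\psi$ for all regular submodels. Write $\phi=\phi_W+\phi_Z+\phi_V$, where $\phi_W=\E(\phi\mid W)$ and $\phi_V=\phi-\E(\phi\mid Z,W)$. We apply this hypothesis to five families of scores from (a). In each family, components that are not mentioned are zero. By \eqref{eq:dot}, $\dot\psi=0$ in the first four.
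\begin{enumerate}
\item Taking an arbitrary $S_Z$ gives $\phi_Z=0$.
\item Take $S_V$ with $\E_q(S_V\mid z,v)=0$. The function $F=f\phi_V$, defined as zero where $f=0$, has $\|F\|_1=\E|\phi_V|<\infty$ and $\int FS_V\,dq=0$. By Lemma~\ref{lem:lift}(iii), $F=h+g\in\mathcal L$. Since $\E(F\mid z,w)=0$, we have $g=-\bar h$. Thus $f\phi_V=h-\bar h$, and $\En(h)=\|\phi_V\|^2$.
\item Take an arbitrary $S_W$, and let $S_V=-\{\E_q(S_W\mid z,v)\}^\uparrow$. Then
\[
0=\E(\phi_WS_W)+\int hS_V\,dq=\E(\phi_WS_W)-\int\bar h\,S_W\,d\nu\,dP_W .
\]
Both $\phi_W$ and $\int\bar h\,d\nu$ have mean zero, so they are equal. Hence $\phi=\Phi_h$ and $\Vv(h)<\infty$.
\item Take $S_V=\alpha^\uparrow$, where $\alpha(z,x)$ is bounded and $\E_q(\alpha\mid z)=0$. Then $\int h\alpha\,dq=0$. Together with $\E_q(h\mid z)=0$, this gives $\E_q(h\mid z,x)=0$. Thus $h\in\mathcal H$.
\item Take $S_V=\gamma^\uparrow$, where $\gamma(x,y)$ is bounded and $G_x\gamma=0$. Then $\sum_xG_x\{\gamma(Kh-\iota\ell^\circ)\}=0$. Both $Kh$ and $\ell^\circ$ are centered under each $G_x$, so $Kh=\iota\ell^\circ$.
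\end{enumerate}
Uniqueness of $h$ follows from Lemma~\ref{lem:lift}(i) and the Cauchy--Schwarz inequality, which give
\begin{equation}\label{eq:L1}
\|h\|_1\le(2/\zeta)\|h-\bar h\|_1\le(2/\zeta)\,\En(h)^{1/2},\qquad h\in\mathcal H.
\end{equation}
If $f$ is known, only the first family is lost. The influence functions are then the sums $\Phi_h+\phi_Z$ with $\phi_Z$ arbitrary. The two terms are orthogonal, so the smallest variance is unchanged.

\paragraph{Part (c).}
By its definition, the set of influence functions is closed and affine. If it is nonempty, it has a unique element of smallest norm. Part (b) identifies this element.

\paragraph{Part (d).}
By linearity it suffices to treat one arm. Let $h=h^{\ch}[\ell]$. The series for $h/f$ converges absolutely in $L^2(P)$, so the series for $h$ converges in $L^1(q)$. Each term has mean zero given $(z,x)$. By \eqref{eq:proj}, $h\in\mathcal H$. In the arm $x_0$,
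\[
Kh=\sum_j(\ell-\mu_j)\I_{B_j}+\sum_{j\ne0}\tau_j\Big(\frac{\I_{B_j}}{g_j}-\frac{\I_{B_{j'}}}{g_{j'}}\Big).
\]
Set $\tau_j=0$ outside the index set. In the second sum, the coefficient of $\I_{B_j}/g_j$ is $\tau_j-\tau_{j+\sgn(j)}$ if $j\ne0$, and $-\tau_1-\tau_{-1}$ if $j=0$. In both cases it equals $g_j(\mu_j-G\ell)$. Hence $Kh=\ell-G\ell$. \qed

\subsection{Corollary~\ref{cor:mean}: The mean-scale model}\label{app:mean}

Differentiating the mean-scale constraint along a regular submodel gives $\E_q(R\beta\mid z)=\dot\psi\,\kappa(z)$. By \eqref{eq:pair}, $\E(\Phi_{cR}S)=\dot\psi\int c\kappa\,d\nu$ whenever $cR\in\mathcal H$. This proves one inclusion for each of the two sets.

Conversely, suppose that $\E(\phi S)=\iota\dot\psi$ for all regular submodels of $\M_0$. These include the regular submodels of $\M$. Hence $\phi=\Phi_h$, where $h\in\mathcal H$ and $Kh=\iota\ell^\circ$. Choose a bounded $u$ with $Gu=0$ and $G\{(y-\psi)u\}=1$, and let $\beta_0=Iu(Y)$. Given a bounded $\beta$ with $\E_q(\beta\mid z)=0$, put
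\[
\beta_1=\beta-\frac{\E_q(R\beta\mid z)}{\kappa(z)}\,\beta_0 .
\]
This function is bounded, because $\E_q(|R|\mid z)=\kappa(z)\,G|y-\psi|$. It satisfies $\E_q(\beta_1\mid z)=\E_q(R\beta_1\mid z)=0$. The path $k_t=(1+t\beta_1^\uparrow)k$ therefore lies in $\M_0$ and leaves $\psi$ fixed. By \eqref{eq:pair}, $\int h\beta_1\,dq=0$. Equivalently,
\[
\int h\beta\,dq=\int cR\beta\,dq,\qquad c(z)=\E_q(h\beta_0\mid z)/\kappa(z).
\]
Both $h$ and $cR$ are integrable and centered given $z$, so $h=cR$. The condition $Kh=\iota\ell^\circ$ becomes $\int c\kappa\,d\nu=\iota$.

We have $\En(cR)=\int c^2v\,d\nu$, so $c\kappa$ vanishes off $\mathcal Z^*$ whenever $cR\in\mathcal H$. In the other direction, let $A\subseteq\mathcal Z^*$ be a set of finite measure on which $v$ is bounded. Since $\int m(z,w)^2P_W(dw)\le\Var(Y^{x_0})$, we have $\I_AR\in\mathcal H$. This proves the criterion for finiteness.

Finally, the efficient influence function $\Phi_{cR}$ is orthogonal to the orthocomplement. Therefore $\E(\Phi_{cR}\Phi_{\I_AR})=\Vv_0^*\int_A\kappa\,d\nu$ for every such $A$. Expanding the left side gives \eqref{eq:fredholm}. \qed

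\subsection{Theorem~\ref{thm:eff}: Approaching the bound}\label{app:eff}

\paragraph{Condition (A).}
Let $k_x(dy\mid w)$ be the law of $Y^x$ given $W=w$. Under (B1),
\begin{equation}\label{eq:envelope}
\eta\,k_x(dy\mid w)\le k(x,dy\mid z,w)\le k_x(dy\mid w).
\end{equation}
Let $\rho<1$ bound the maximal correlations in (B1). Consider the law in which $X$ is uniform and independent of everything else, and $Y=Y^X$. Under that law, $\E\{\E(g\mid X,Y)^2\}\le\rho^2\E g^2$ for every centered $g(W)$. It therefore satisfies (A) with constant $1-\rho^2$. The two variances in (A) are $\inf_g\E\{u(V)-g(W)\}^2$ and $\inf_{a\in\mathbb R}\E\{u(V)-a\}^2$. By \eqref{eq:envelope}, (A) holds for $Q$ with $\zeta=\eta(1-\rho^2)$. Theorem~\ref{thm:main} now shows that $h^*$ exists.

\paragraph{Asymptotic linearity.}
Let $h$ be any index. On $\{f=0\}$, $h$ is constant under $k$, and hence under $\hat k$. It follows that $P\hat\Phi_h=\int h\,dq$. Put $\chi(z,w)=\int(d\hat k/dk-1)^2dk$. The Cauchy--Schwarz inequality gives
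\begin{equation}\label{eq:khat}
\|\hat\Phi_h-\Phi_h\|^2\le4\iint\chi\,\frac{\Var(h\mid z,w)}{f}\,d\nu\,dP_W\le C\En(h).
\end{equation}
For fixed $h$, the middle expression is $o_P(1)$. Indeed, $\chi$ is bounded, $\int\chi\,dP=o_P(1)$, and $\chi$ is integrated against a finite measure that is absolutely continuous with respect to $P$.

Let $h^\circ$ be \eqref{eq:center} with $G_x$ in place of $\hat G_x$. By \eqref{eq:proj} and the bound on $L$, the function $h^\circ$ is an index, and it belongs to $\mathcal H$. We have
\[
\hat h=h^\circ-\delta,\qquad
\delta(z,x,y)=b_x(y)\,\frac{\hat G_xh^\circ(z,x,\cdot)}{\hat G_xb_x}.
\]
Theorem~\ref{thm:chain} applies to every bounded function with the same intervals $J_n$. This is because the quantities $\sigma_j,T_j,t_n$ for a bounded function are at most a constant times those for $\ell_x$. Thus $\hat G_xb_x\to G_xb_x>0$ in probability. For each $z$, the bounded variable $\hat G_xh^\circ(z,x,\cdot)$ tends to zero in probability. Bounded convergence and the bound on $L$ give $\int\delta^2f^{-1}dq=o_P(1)$.

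Let $P_n'$ denote the average over the second half, and condition on the first half and on $\hat k$. By \eqref{eq:proj} and \eqref{eq:khat},
\[
P_n'\hat\Phi_{\hat h}=P_n'\Phi_{h^\circ}-\int\delta\,dq+o_P(n^{-1/2}),\qquad
\int\delta\,dq=\sum_x\frac{G_xb_x}{\hat G_xb_x}\,\hat G_x(Kh^\circ).
\]
The function $Kh^\circ$ is bounded and satisfies $G_x(Kh^\circ)=0$. Apply Theorem~\ref{thm:chain}(a) to $Kh^\circ$ and to $\ell_x$, and average over the two halves. This gives $\hat\psi_h-\psi=P_n\phi_h+o_P(n^{-1/2})$, where
\begin{equation}\label{eq:phih}
\phi_h=\Phi_{h^\circ}+h'/f,\qquad h'=\sum_xh^{\ch}_x\big[(\ell^\circ-Kh^\circ)(x,\cdot)\big],
\end{equation}
and $h_x^{\ch}$ is \eqref{eq:hch} for arm $x$. We have $K(h^\circ+h')=\ell^\circ$. By \eqref{eq:proj}, $\phi_h-\Phi_{h^\circ+h'}$ is a function of $(Z,W)$ with mean zero given $W$. Hence $\phi_h$ is an influence function in the model with known $f$, and Le Cam's third lemma gives regularity.

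\paragraph{Two norm bounds.}
First, in each arm,
\begin{equation}\label{eq:hardy}
\|h^{\ch}[u]/f\|^2\le C\,Gu^2\qquad\text{whenever }Gu=0 .
\end{equation}
To see this, define $\mu_j$ and $\tau_j$ from $u$. Each value of $y$ enters at most three links, and $\bar\kappa_j\ge\eta$. By (B2), the left side is at most $C(Gu^2+\sum_j\tau_j^2/g_j)$. Moreover,
\[
\frac{|\tau_j|}{\sqrt{g_j}}\le C\sum_{i\succeq j}\theta^{|i-j|/2}\sqrt{g_i}\,|\mu_i| .
\]
Young's convolution inequality gives $\sum_j\tau_j^2/g_j\le C\sum_ig_i\mu_i^2\le C\,Gu^2$, which proves \eqref{eq:hardy}.

Second, for every index $h$ that belongs to $\mathcal H$,
\begin{equation}\label{eq:energy}
\|\Phi_h\|^2+\sum_xG_x\{(Kh)^2\}\le C\En(h).
\end{equation}
To see this, fix $x$. Centered functions of $W$ and of $Y^x$ satisfy $\E(g+\gamma)^2\ge(1-\rho)(\E g^2+\E\gamma^2)$. By the Riesz representation theorem, for any centered square-integrable $g$ and $\gamma$ there is $S_{g,\gamma}(W,Y^x)$ with
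\[
\E(S_{g,\gamma}\mid W)=g,\qquad\E(S_{g,\gamma}\mid Y^x)=\gamma,\qquad
\E S_{g,\gamma}^2\le C(\E g^2+\E\gamma^2).
\]
Let $r_x=\I(X=x)\,dk_x/dk(x,\cdot)$, which is at most $1/\eta$ by \eqref{eq:envelope}. Define
\[
S_1=\kappa(x\mid z)\,r_xS_{0,\gamma},\qquad S_2=g-r_xS_{g,0}.
\]
Both have mean zero given $(z,w)$. By \eqref{eq:envelope} and $\int f\,d\nu=1$, we have $\|S_1\|^2\le C\E\gamma^2$ and $\|S_2\|^2\le C\E g^2$. By construction,
\[
\int hS_1\,dq=G_x(\gamma\,Kh),\qquad\int hS_2\,dq=\int g\Big(\int\bar h\,d\nu\Big)dP_W .
\]
Finally, $|\int hS_i\,dq|=|\int(h-\bar h)S_i\,dq|\le\En(h)^{1/2}\|S_i\|$. Taking suprema over $g$ and $\gamma$ proves \eqref{eq:energy}.

\paragraph{Approximation of $h^*$.}
Choose sets $\mathcal Z_r$ of finite measure that increase to a set of full measure, and on each of which $L(z)$ and $G_x|h^*(z,x,\cdot)|$ are bounded. This is possible by (B3), because $h^*\in L^1(q)$ and $\kappa\ge\eta$. Then $\En(h^*-h^*\I_{\mathcal Z_r})\to0$.

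Let $h_{r,M}$ be $h^*\I_{\mathcal Z_r}$ clipped to $[-M,M]$. A variance is half the mean squared difference of two independent copies. Both clipping and the identity minus clipping are 1-Lipschitz maps. Hence $h_{r,M}$ is an index, and dominated convergence gives $\En(h_{r,M}-h^*\I_{\mathcal Z_r})\to0$ as $M\to\infty$. Also, $G_xh_{r,M}(z,x,\cdot)\to0$ boundedly on $\mathcal Z_r$, so $\En(h_{r,M}^\circ-h_{r,M})\to0$.

Since $\En^{1/2}$ is a seminorm, we obtain indices $h_r$ with $\En(h_r^\circ-h^*)\to0$. By \eqref{eq:energy}, the sequences $\Phi_{h_r^\circ}$ and $Kh_r^\circ$ are Cauchy in $L^2$. By \eqref{eq:L1}, their $L^1$ limits are $\Phi_{h^*}$ and $Kh^*=\ell^\circ$. Equations \eqref{eq:phih} and \eqref{eq:hardy} now give $\|\phi_{h_r}-\Phi_{h^*}\|\to0$. \qed

\subsection{Theorem~\ref{thm:gauss}: Gaussian models}\label{app:gauss}

The maximal correlation of a bivariate normal pair is the absolute value of its correlation \citep{gebelein1941}. The law of $Y^x$ given $W$ depends on $W$ through one linear combination. Hence (B1), \eqref{eq:envelope} and (A) hold. Let $p(w,y)$ be the density of $(W,Y^{x_0})$, let $p(w)$ be that of $W$, and put $\bar z(y)=\Theta\,\E(W\mid Y^{x_0}=y)$, an affine function of $y$.

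\paragraph{Conditional overlap and part (d).}
Let $s\in(1,2]$ satisfy $(s-1)\lambda_Y<1$. For $\xi\sim N(0,\Theta\Sigma_Y\Theta^\top)$, \eqref{eq:envelope} gives
\begin{equation}\label{eq:Lam}
\Lambda_s(z,x_0,y)\le C\,\E\exp\{(s-1)|z-\bar z(y)-\xi|^2/2\}.
\end{equation}
The right side is a locally bounded function of $z-\bar z(y)$.

Take $B_j=[j,j+1)$, and let $c_j$ be uniform on a unit ball whose center is within a fixed distance of $\bar z(j)$. Since $G$ is normal, $g_i\le C2^{-|i-j|}g_j$ for $i\succeq j$, and $g_j\le Ce^{-j^2/C}$. Therefore
\begin{equation}\label{eq:gausschain}
\sigma_j\le Cg_j^{1/s-1},\qquad T_j\le C(1+|j|)g_j,\qquad\sum_jT_j\sigma_j\le C .
\end{equation}
For laws in $\mathcal N\cap\M$, the bounds \eqref{eq:envelope} hold with factors $\eta/2$ and $2$. Their bin probabilities are thus within constant factors of the $g_j$, and \eqref{eq:gausschain} holds uniformly over this class.

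If $\lambda_Y<1$, we may take $s=2$, and Theorem~\ref{thm:main}(d) gives $\Vv^*<\infty$. If this holds in every arm, the same bounds verify (B2) and (B3). This proves (d).

\paragraph{Part (a).}
By \eqref{eq:envelope}, $1/C\le\Var(R\mid z,w)\le C(1+|w|^2)$. So, for every $z$, $v(z)$ is finite exactly when $\Sigma^{-1}-\Theta^\top\Theta$ is positive definite, that is, when $\lambda<1$. Corollary~\ref{cor:mean} gives the first claim.

It remains to show that $\Vv^*=\infty$ if $\lambda_Y\ge1$. Let $z_0$ be a unit eigenvector of $\Theta\Sigma_Y\Theta^\top$ for the eigenvalue $\lambda_Y$, and put $w_0=\Sigma_Y\Theta^\top z_0/\sqrt{\lambda_Y}$. Then
\begin{equation}\label{eq:w0}
w_0^\top\Sigma_Y^{-1}w_0=1,\qquad\Theta w_0=\sqrt{\lambda_Y}\,z_0 .
\end{equation}
Let $h\in\mathcal H$. For almost every $z$, Fubini's theorem gives a line $w=w_1+tw_0$ along which $\Var(h\mid z,w)\,p(w)/f(z\mid w)$ is integrable. On that line,
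\[
\log\{p(w,y)/f(z\mid w)\}=(\lambda_Y-1)t^2/2+t(ay+b)+r(y)
\]
for some constants $a,b$ and a continuous function $r$.

Suppose that $B$ and $B'$ are bounded sets of positive measure, and that the values of $h(z,x_0,\cdot)$ on $B'$ exceed those on $B$ by a fixed positive amount. Then
\[
\Var(h\mid z,w)\ge C^{-1}\min\{k_{x_0}(B\mid w),\,k_{x_0}(B'\mid w)\}.
\]
Since $\lambda_Y\ge1$, it follows that
\begin{equation}\label{eq:line}
\int_{-\infty}^{\infty}\min\Big\{\int_Be^{t(ay+b)}dy,\ \int_{B'}e^{t(ay+b)}dy\Big\}\,dt<\infty .
\end{equation}
This is impossible if both sets lie in $\{ay+b\ge0\}$, or if both lie in $\{ay+b\le0\}$. Hence $h(z,x_0,\cdot)$ is almost everywhere constant on each of these two sets. If $a=0$, one of them is the whole line. If $a\ne0$ and the two constants differ, let $B$ and $B'$ be the unit intervals adjacent to $-b/a$. The integrand in \eqref{eq:line} is then of order $1/|t|$, which is again a contradiction.

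Thus $h(z,x_0,\cdot)$ is constant, and it is zero because it is centered. Consequently $Kh(x_0,\cdot)=0$ for all $h\in\mathcal H$, and $\Vv^*=\infty$ by Theorem~\ref{thm:main}(c).

\paragraph{Part (c).}
Fix $s\in(1,2]$ with $(s-1)\lambda_Y<1$. All statements in this part are uniform over $\mathcal N\cap\M$. The auxiliary count in bin $j$ is binomial, with mean within constant factors of $ng_j$. With probability tending to one,
\[
\{j:g_j\ge n^{-2/3}\}\subseteq J_n\subseteq\{j:g_j\ge n^{-5/6}\}.
\]
Indeed, for large $n$ the two outer sets are intervals that contain $0$ and have $O(\sqrt{\log n})$ elements. The first inclusion follows from Chebyshev's inequality and a union bound. The second follows from Markov's inequality, applied to the first excluded bin on each side. On this event,
\[
t_n\le Cn^{-2/3}\sqrt{\log n}=o(a_n),\qquad
a_n\sum_{J_n}g_j^{1/s-1}\le C\sqrt{\log n}\;n^{(1/s-1)/6}\to0 .
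\]
By \eqref{eq:envelope}, $\E\{|Z-\bar z(j)|^2\mid X=x_0,Y\in B_j\}\le C$. Each retained bin holds at least $n^{1/4}$ observations. Another use of Chebyshev's inequality and a union bound shows that, with probability tending to one, every selected center is within a fixed distance of $\bar z(j)$. Thus \eqref{eq:gausschain} applies on $J_n$.

The fitted design satisfies $|\log(f/\hat f)|\le\delta_n(1+|z|^2+|w|^2)$ with $\delta_n=O_P(n^{-1/2})$. For fixed $\varepsilon>0$ and $\delta_n\le\varepsilon$, convexity gives
\[
|f/\hat f-1|\le(\delta_n/\varepsilon)\,e^{\varepsilon(1+|z|^2+|w|^2)} .
\]
If $\varepsilon$ is small enough, then
\[
\int|h_{ja}|\,e^{\varepsilon(1+|z|^2+|w|^2)}dq\le Ce^{C\varepsilon j^2}\le Cg_j^{1/s-1}.
\]
Combining these bounds with \eqref{eq:ej} gives $\E e_j\le C(a_n+\delta_n)g_j^{1/s-1}$, conditionally on the auxiliary sample. Hence $e=o_P(1)$ and $\bar e=O_P(a_n)$. By \eqref{eq:expand}, the error is $O_P(a_n)$.

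If $\lambda_Y<1$, take $s=2$. Otherwise, let $s$ increase to $1+1/\lambda_Y$. The exponent $1-1/s$ then increases to $1/(1+\lambda_Y)=1-\varrho_Y^2$.

\paragraph{Part (b), achievability.}
Part (c) covers $\mathcal N\cap\M$. On $\mathcal N\cap\M_0$, use $P_n(cIY/f)/P_n(cI/f)$, with $c$ uniform on the unit ball. The ratio of the two expectations is $\psi$, and the expectation of the denominator is at least $\eta/2$. Both summands have uniformly bounded moments of order $s\in(1,2]$ when $(s-1)\lambda<1$. The von Bahr--Esseen inequality gives the error $O_P(n^{1/s-1})$, and hence the exponent $\min\{1/2,1/(1+\lambda)\}$.

\paragraph{Part (b), lower bounds.}
We use the following two-point principle. Suppose that two laws in a class have targets more than $2n^{-r}$ apart, and that their $n$-fold products have total variation distance tending to zero. Then the exponent $r$ is not achievable.

Choose a bounded $\gamma$ with $G_x\gamma=0$ for which \eqref{eq:dot} is nonzero. The path $k_t=(1+t\gamma^\uparrow)k$ lies in $\mathcal N\cap\M$ for small $t$, and it moves $\psi$ by $t\dot\psi$. The $\chi^2$ divergence between the $n$-fold products is at most $(1+Ct^2)^n-1$. Hence neither exponent exceeds $1/2$.

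For the remaining bounds, define
\[
(\Sigma_*,\lambda_*,y_*(w))=
\begin{cases}
(\Sigma_Y,\ \lambda_Y,\ 0)&\text{for }\M,\\
(\Sigma,\ \lambda,\ \E(Y^{x_0}\mid W=w))&\text{for }\M_0 .
\end{cases}
\]
We may assume that $\lambda_*>1$. Choose $z_0$ and $w_0$ as in \eqref{eq:w0}, with $(\Sigma_*,\lambda_*)$ in place of $(\Sigma_Y,\lambda_Y)$. Let
\[
\gamma_w(y)=\sgn\{y-y_*(w)\}\,\I\{|y-y_*(w)|\le1\}.
\]
Then $\int\gamma_w\,dy=0$ and $\int y\gamma_w\,dy=1$. On the support of $\gamma_w$,
\[
p(w,y)\ge\exp\{-w^\top\Sigma_*^{-1}w/2-C(1+|w|)\}.
\]
For $M\ge1$, let $\varphi_z(w)$ be the uniform density on the unit ball centered at $-Mw_0$ if $z_0^\top z\ge0$, and at $Mw_0$ otherwise. Define $k'$ by changing only the density in arm $x_0$:
\[
k'(x_0,y\mid z,w)=k(x_0,y\mid z,w)+t\,\kappa(z)\,\frac{\varphi_z(w)\gamma_w(y)}{p(w)},\qquad t=e^{-M^2/2-C'M}.
\]
If $C'$ is large enough, \eqref{eq:envelope} shows that the added term is at most $k/2$ in absolute value. It integrates to zero in $y$, so the new law belongs to $\mathcal N$.

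The function $\kappa$ is unchanged. The post-intervention density of $Y$ given $(z,x_0)$ changes by $t\int\varphi_z(w)\gamma_w(y)\,dw$, so its mean is $\psi+t$ for every $z$. The new law therefore lies in $\M_0$. In the first case $\gamma_w$ does not depend on $w$, so the change does not depend on $z$, and the new law lies in $\M$.

The perturbation at $w$ near $\pm Mw_0$ is observed only if $z_0^\top Z$ has the opposite sign. By \eqref{eq:w0}, the total variation distance between the two observed laws is at most
\[
Ct\,\Pr\{N(0,1)>\sqrt{\lambda_*}M-C\}\le\exp\{-(1+\lambda_*)M^2/2+CM\}.
\]
Take $M^2=2(1+\varepsilon)\log n/(1+\lambda_*)$. The distance between the $n$-fold products then tends to zero, while $t=n^{-(1+\varepsilon)/(1+\lambda_*)-o(1)}$. Since $\varepsilon>0$ is arbitrary, the minimax exponent is at most $1/(1+\lambda_*)$. This equals $1-\varrho_Y^2$ for $\M$ and $1-\varrho^2$ for $\M_0$. \qed

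\end{document}
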